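# Robust Quickest Change Detection under Pollak's Criterion: The Minimax Delay up to o(1) and the Failure of Least Favorable Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust quickest change detection is studied under Pollak's criterion. The observations are independent, and their unknown laws vary arbitrarily in time within fixed, closed pre- and post-change classes. The classes are assumed to have least favorable laws (LFLs) whose log-likelihood ratio is continuous, strictly increasing and non-arithmetic, and satisfies moment conditions. The minimax delay is determined up to $o(1)$ as the false alarm rate vanishes, with a constant term given by a variational formula. This constant is strictly smaller than under Lorden's criterion. It is strictly larger than under the LFLs whenever the pre-change class contains a second law at finite divergence, and then no pair of laws is least favorable. The extra delay disappears if the pre-change law varies slowly. If the pre-change law is Gaussian with mean unbounded below, no monotone rule improves on CUSUM, although non-monotone rules do. The expansion is extended to any fixed number of independent streams.

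## I. Introduction

In quickest change detection (QCD), a stopping rule should raise an alarm soon after the law of the data changes, while keeping the mean time to a false alarm above $1/\alpha$. There are two standard minimax criteria. Lorden's criterion [2] conditions on the worst pre-change observations, and Pollak's criterion [3] averages over them. For known i.i.d. laws, the CUSUM rule is optimal for the first [4]. A suitably started Shiryaev–Roberts (SR) rule is optimal up to $o(1)$ for the second [3], [5]. Both optimal delays equal $|\log\alpha|/I+O(1)$, where $I$ is the Kullback–Leibler divergence. The two criteria therefore first differ in the constant term.

Hou, Bidkhori and Banerjee [1] allow the pre- and post-change laws to be unknown and non-stationary. They show that, under Lorden's criterion, optimality of CUSUM for a pair of least favorable laws (LFLs) implies its robust optimality. They set Pollak's criterion aside as not amenable to their theory. We determine how far their conclusion extends to that criterion, and what replaces it.

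The difficulty is that the SR statistic carries credit from the observations just before the change. A short dip in the baseline, such as a few days of under-reported cases before an outbreak, removes this credit. A rule can defend itself by treating unusually low observations as a warning. It must then also guard against dips that provoke false alarms.

We take the uncertainty classes to be fixed in time, so that the LFLs are i.i.d. The actual laws are arbitrary sequences from these classes. Under assumptions (A1)–(A3) of Section III, our contributions are the following.

1. We find the robust Pollak delay up to $o(1)$ and attain it with SR rules that have data-dependent weights (Theorem III.2).
2. We show that its constant term is strictly below that of CUSUM. It is strictly above that of the LFLs as soon as the pre-change class has a second law at finite divergence (Theorem III.3). In a Gaussian example with shift $\mu\le1$, both gaps are of order $\mu^{-2}$ observations.
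3. We show that the extra delay vanishes when the pre-change sequence is known or varies slowly (Theorem III.4). Hence no other choice of LFLs repairs the reduction.
4. We show that monotone rules cannot improve on CUSUM when the pre-change class contains arbitrarily low laws (Proposition III.5).
5. We find the attainable delays up to $o(1)$ for a fixed number of streams with an unknown affected subset (Theorem IV.1).

### A. Related Works

Robust QCD through least favorable distributions was developed by Unnikrishnan, Veeravalli and Meyn [6]. Their result for Pollak's criterion takes the pre-change law to be known. For uncertain pre-change laws, first-order results are given in [7] and, for Lorden's criterion, in [8]. The $o(1)$ results [3], [5] and the non-asymptotic results [9], [10] on Pollak's problem assume known laws. For several streams with known laws, optimality up to $O(1)$ is proved in [11]. We know of no earlier determination of the constant term when the pre-change law is unknown and non-stationary.

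Several of our tools are borrowed. Priors on the change point that depend on past data are due to Ritov [12]; see also Moustakides [13]. Summing delays over change points follows Pollak and Tartakovsky [14]. The use of the Bayes risk of a one-sided test follows Lorden [15]. The change of measure over candidate change points is in the spirit of Yakir and Pollak [16].

## II. The Classical Model and Its Constants

Let the observations be independent, with law $\bar f$ before time $\nu$ and law $\bar g$ from $\nu$ on. Write $P_\nu,E_\nu$ for this model, with $\nu=\infty$ meaning no change. Put
$$L_n=\frac{d\bar g}{d\bar f}(X_n),\qquad Z_n=\log L_n,\qquad \Lambda_{k,n}=\prod_{i=k}^nL_i,\qquad I=E_1Z_1 .$$
The criteria of Lorden and Pollak are
$$\mathrm{WADD}(\tau)=\sup_{\nu\ge1}\operatorname{ess\,sup}E_\nu[(\tau-\nu+1)^+\mid\mathscr F_{\nu-1}],\qquad \mathrm{CADD}(\tau)=\sup_{\nu\ge1}E_\nu[\tau-\nu+1\mid\tau\ge\nu].$$
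Both count post-change observations, so they can be compared directly. Let $d_L(\alpha)$ and $d_0(\alpha)$ be their respective infima subject to $E_\infty\tau\ge1/\alpha$.

Suppose that $Z_1$ is non-arithmetic and $E_1Z_1^2<\infty$. Let $N(x)=\inf\{n\ge1:Z_1+\dots+Z_n\ge x\}$. Renewal theory [17] gives constants $\kappa$ and $\zeta>0$ such that, as $x\to\infty$,
$$I\,E_1N(x)=x+\kappa+o(1),\qquad P_\infty(N(x)<\infty)=(\zeta+o(1))e^{-x}.\tag{1}$$
We set $c=\kappa+\log\zeta$.

Now index the observations by $\mathbb Z$. Define $S_0=0$ and $S_{k+1}=S_k+Z_k$ for all $k\in\mathbb Z$, so that $dP_k/dP_0=e^{-S_k}$. Let
$$U=\sum_{k\in\mathbb Z}e^{-S_k},\qquad M^+=\max_{k\ge0}e^{-S_k},\qquad M^-=\max_{k<0}e^{-S_k},\qquad \eta=E_0(1-M^-)^+>0,$$
$$\Gamma_0=E_0\log U,\qquad \Gamma_L=E_0\log M^+-\log\eta .$$

**Theorem II.1** ([4], [5], [18]). *As $\alpha\to0$,*
$$I\,d_0(\alpha)=|\log\alpha|+c-\Gamma_0+o(1),\qquad I\,d_L(\alpha)=|\log\alpha|+c-\Gamma_L+o(1).$$

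We have written the constants in the form that we need. Both expansions also follow from the proofs in the Appendix.

## III. Robust Single-Stream QCD under Pollak's Criterion

### A. Change Point Model and Assumptions

As in [1], the observations are independent, with $X_n\sim f_n$ for $n<\nu$ and $X_n\sim g_{n,\nu}$ for $n\ge\nu$. The sequences $F=\{f_n\}$ and $G=\{g_{n,\nu}\}$ are unknown, with $f_n\in\mathcal P^F$ and $g_{n,\nu}\in\mathcal P^G$. Superscripts $F,G$ indicate these laws, and no superscript means the LFLs. We write $\succ$ for stochastic order and assume the following throughout.

- **(A1)** $\mathcal P^F$ and $\mathcal P^G$ are weakly closed sets of laws on $\mathbb R$. They contain distinct laws $\bar f$ and $\bar g$, respectively, with $\bar f\succ f$ for all $f\in\mathcal P^F$ and $g\succ\bar g$ for all $g\in\mathcal P^G$.
- **(A2)** $d\bar g/d\bar f$ has a positive, continuous, strictly increasing version on $\mathbb R$.
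- **(A3)** $E_1Z_1^2<\infty$, $E_\infty|Z_1|<\infty$, and $Z_1$ is non-arithmetic.

### B. Problem Formulation

Call a rule *feasible* if $\inf_FE^F_\infty\tau\ge1/\alpha$. The robust Pollak delay is
$$d_P(\alpha)=\inf_{\tau\text{ feasible}}\ \sup_{F,G}\ \mathrm{CADD}^{F,G}(\tau).\tag{2}$$
For Lorden's criterion, the corresponding value is $d_L(\alpha)+o(1)$, because the worst case for CUSUM occurs at the LFLs [1]. The analogous statement for (2) would be $d_P=d_0+o(1)$. The correct statement needs the following notion.

**Definition III.1.** A *scenario* $s$ is a two-sided sequence of laws, taken from $\mathcal P^F$ at times $n<0$ and from $\mathcal P^G$ at times $n\ge0$. A *mixed scenario* $Q$ is a mixture of the corresponding product measures.

If $Q\ll P_0$, let $\rho=dQ/dP_0$, let $\rho_k(x)=\rho((x_{n+k})_n)$, and put $W=\sum_k\rho_ke^{-S_k}$. Define
$$J(Q)=D(Q\,\|\,P_0)+H(Q)+\Delta(Q),$$
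where
$$H(Q)=E_Q\log\frac W\rho,\qquad \Delta(Q)=\sum_{n\ge0}(E_QZ_n-I).$$
If $Q\not\ll P_0$, set $J(Q)=\infty$. Finally, let $\Gamma=\inf J(Q)$ over mixed scenarios.

The three terms are nonnegative. The first measures how visible the departure from the LFLs is. The second is the posterior entropy of the change point under a flat prior. The third is the extra post-change drift. Note that $J(P_0)=\Gamma_0$.

### C. Robust Algorithm

A *weight of order $m\ge1$* is a positive continuous function $a$ on $[-\infty,\infty]^m$ with $E_\infty a(X_1,\dots,X_m)=1$. Given a head start $r\ge\max a$, put $a_n=r$ for $n\le m$ and $a_n=a(X_{n-m},\dots,X_{n-1})$ for $n>m$. The weighted SR rule is
$$R_0=0,\qquad R_n=(R_{n-1}+a_n)L_n,\qquad \tau=\inf\{n:R_n\ge A\}.\tag{3}$$
It is recursive and stores $m$ observations.

A weight that rewards low observations has mean greater than one under some $F$. This turns out to be harmless. A false alarm needs a long run in which the likelihood ratio grows, and frequent dips suppress such runs (Proposition C.1).

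### D. Robust Optimality

**Theorem III.2.** *Under (A1)–(A3), the infimum $\Gamma$ is attained, and as $\alpha\to0$,*
$$I\,d_P(\alpha)=|\log\alpha|+c-\Gamma+o(1).$$
*This delay is achieved by feasible rules of the form (3), with $a$, $r$ and $A$ depending on $\alpha$.*

*Proof.* See Appendix D. ∎

### E. On the Failure of Least Favorable Laws

**Theorem III.3.** *Under (A1)–(A3), the following hold.*

1. $\lim_{\alpha\to0}(d_L-d_P)=(\Gamma-\Gamma_L)/I>0$.
2. *If $\mathcal P^F$ contains some $f\ne\bar f$ with $D(f\|\bar f)<\infty$, then* $\lim_{\alpha\to0}(d_P-d_0)=(\Gamma_0-\Gamma)/I>0$.

The next result identifies the cause of the second gap.

**Theorem III.4.** *Under (A1)–(A3), the following hold as $\alpha\to0$.*

1. *Let $d^F(\alpha)$ be the value of (2) when $F$ is known and the false alarm constraint is imposed under that $F$ only. Then $\sup_Fd^F(\alpha)=d_0(\alpha)+o(1)$.*
2. *Restrict (2) to those $F$ for which the Lévy distance between $f_n$ and $f_{n+1}$ is at most $\delta_\alpha$ for all $n$, where $\delta_\alpha\to0$. Then its value is $d_0(\alpha)+o(1)$.*

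*Proofs.* See Appendix E. ∎

Under the condition of Theorem III.3(2), the min–max value thus exceeds the max–min value for all small $\alpha$. No pair $(F,G)$ is least favorable, even among time-varying and change-point-dependent pairs. Theorem III.4(2) includes an unknown but constant pre-change law, so the gap is caused by non-stationarity.

Call a rule *monotone* if it is a nonincreasing function of every observation. The robustness proofs in [1] rest on this property.

**Proposition III.5.** *Suppose there are $f^{(j)}\in\mathcal P^F$ with $f^{(j)}((-\infty,x])\to1$ for $\bar f$-almost every $x$. Then, for every $\alpha$, each feasible monotone rule satisfies*
$$\sup_{F,G}\mathrm{CADD}^{F,G}(\tau)\ge d_L(\alpha).$$

*Proof.* Fix $\nu$ and a past $x=(x_1,\dots,x_{\nu-1})$ whose coordinates have the stated property. Take $f_n=f^{(j)}$ and $g_{n,\nu}=\bar g$. With probability tending to one, the actual past lies below $x$. In that case $(\tau-\nu+1)^+$ is at least what it would be after $x$. Conditioning on $\tau\ge\nu$ can only increase its mean. Hence the supremum is at least $\mathrm{WADD}(\tau)$. ∎

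### F. Examples

**Example 1 (Gaussian).** Let $\bar f=\mathcal N(0,1)$ and $\bar g=\mathcal N(\mu,1)$ with $0<\mu\le1$. Let the pre-change means range over a closed interval that contains $[-\mu,0]$ and ends at $0$. Let the post-change means range over a closed interval that starts at $\mu$. Either interval may be unbounded.

Appendix F shows that both limits in Theorem III.3 lie between $c_1\mu^{-2}$ and $c_2\mu^{-2}$, for absolute constants $c_1,c_2>0$. The single-stream Gaussian simulation in [1] is the case $\mu=1$, after a translation. If the pre-change interval is $(-\infty,0]$, then Proposition III.5 and [4] show that CUSUM is exactly optimal among monotone rules. Non-monotone rules are faster by order $\mu^{-2}$ observations as $\alpha\to0$.

**Example 2 (Poisson).** Let the rates range over $[\lambda_-,\lambda_0]$ before the change and over a closed interval starting at $\lambda_1$ after it, with $0\le\lambda_-<\lambda_0<\lambda_1$. The assumptions hold, and both gaps are positive, if $(\lambda_1-\lambda_0)/\log(\lambda_1/\lambda_0)$ is irrational. This includes the values $\lambda_0=0.5$ and $\lambda_1=1$ used in [1]. Proposition III.5 applies when $\lambda_-=0$.

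## IV. Robust Multi-Stream QCD under Pollak's Criterion

Consider a fixed finite set of independent streams, each with its own classes satisfying (A1), (A2) and the moment conditions in (A3). The change affects an unknown member $B$ of a known family $\mathcal B$ of nonempty sets of streams. The other streams continue to follow their unknown pre-change sequences.

Let $Z^B_n$ be the sum of the log-likelihood ratios over $B$, and assume that it is non-arithmetic. Define $I_B,\zeta_B,c_B,\Gamma_B,\Gamma_{0,B},\Gamma_{L,B}$ as before, using the vector of observations in $B$. A scenario now assigns a law to each time and each stream in $B$. Let $\mathrm{CADD}_B(\tau)$ be the supremum of Pollak's delay over $F,G$ when $B$ is affected.

**Theorem IV.1.** *Under these assumptions, the following hold as $\alpha\to0$.*

1. *Uniformly over feasible rules,*
$$\sum_{B\in\mathcal B}\exp\{c_B-\Gamma_B-I_B\,\mathrm{CADD}_B(\tau)\}\le(1+o(1))\,\alpha .$$
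2. *For any fixed $p_B>0$ with $\sum_Bp_B=1$, there are feasible rules, each a minimum of $|\mathcal B|$ rules of the form (3), such that*
$$I_B\,\mathrm{CADD}_B(\tau)\le|\log(p_B\alpha)|+c_B-\Gamma_B+o(1)\qquad\text{for all }B\in\mathcal B .$$
3. *$\Gamma_{L,B}<\Gamma_B$ always. Also $\Gamma_B<\Gamma_{0,B}$ if some stream in $B$ satisfies the condition of Theorem III.3(2).*

*Proof.* See Appendix G. ∎

## V. Conclusion

For fixed classes satisfying (A1)–(A3), the reduction to LFLs holds under Pollak's criterion up to a bounded error. Under the condition of Theorem III.3(2), it fails at the constant term. That term is determined by a least favorable mixture of non-stationary scenarios and is attained by weighted SR rules. We have no closed form for $\Gamma$, and our near-optimal weights come from a compactness argument. Classes that themselves vary with time are not treated.

## Appendix

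### A. Preliminaries

Let $q=E_\infty\sqrt{L_1}<1$. Then $E_0\sqrt U\le\sum_kq^{|k|}<\infty$. The variable $U$ increases in $X_n$ for $n<0$ and decreases in $X_n$ for $n\ge0$. Under any mixed scenario it is therefore stochastically smaller than under $P_0$.

**Lemma A.1.** *Let $X_n$, $n\in\mathbb Z$, be independent, and let $\tau$ be a stopping time of $X_1,X_2,\dots$. Let $\xi_n\ge0$ be a function of $X_{n-p},\dots,X_n$. Then*
$$E\sum_{n=1}^{\tau}\xi_n\le E\sum_{n=1}^{\tau+p}\xi_n=E\sum_{n=1}^{\tau+p}E\xi_n .$$

*Proof.* The event $\{\tau\ge n-p\}$ is independent of $\xi_n$. ∎

Call $Q=\rho P_0$ *regular* if it is a mixed scenario, or if $\rho$ is bounded and depends only on $(X_n)_{n<0}$. In the second case, $J(Q)$ is defined by the same formula. Let $\rho^{(m)}=E_0[\rho\mid X_{-m},\dots,X_{m-1}]$ and $Q^{(m)}=\rho^{(m)}P_0$. This is a regular law of the same kind as $Q$.

**Lemma A.2.** *If $Q$ is regular, then $H(Q)\le E_Q\log U$ and $\limsup_mJ(Q^{(m)})\le J(Q)$.*

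*Proof.* Let $p\ge0$ be a function of the path whose shifts satisfy $\sum_kp_k\le1$. Then
$$E_Q[pW/\rho]\le E_0[pW]=\sum_kE_k[p\,\rho_k]=\sum_kE_0[p_{-k}\,\rho]\le1 .$$
Jensen's inequality gives $H(Q)\le E_Q\log(1/p)$. Both $1/U$ and $\rho/W$ are such functions, with $0/0=0$. The choice $1/U$ proves the first claim.

Apply the same inequality to $Q^{(m)}$, with $p=(1-\varepsilon)\rho/W+\varepsilon/U$. Since $0\le\log(1/p)\le\log(U/\varepsilon)$, this variable is uniformly integrable under the laws $Q^{(m)}$. These laws converge to $Q$ in total variation. Hence
$$\limsup_mH(Q^{(m)})\le E_Q\log(1/p)\le H(Q)-\log(1-\varepsilon).$$
The other two terms of $J$ do not increase when $Q$ is replaced by $Q^{(m)}$. ∎

### B. The Lower Bound

Put $\varphi(0)=0$ and, for $y>0$,
$$\varphi(y)=\inf_N\{yI\,E_1N+P_\infty(N<\infty)\},$$
where the infimum is over stopping times $N\ge0$. This function is concave, nondecreasing and at most one. Taking one observation and then continuing optimally gives
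$$\varphi(y)\le yI+E_\infty\varphi(yL_1).\tag{4}$$
By the optimality of the one-sided sequential probability ratio test [19], the infimum is attained by $N=0$ or by some $N(x)$. Minimizing over $x$ with (1) gives
$$\varphi(y)=y\,[\log(1/y)+1+c+o(1)],\qquad y\to0 .$$

Concavity gives $\varphi'(y)\ge(\varphi(ty)-\varphi(y))/((t-1)y)$ for $t>1$. Letting $y\to0$ and then $t\downarrow1$, we obtain $\varphi'(y)\ge\log(1/y)+c-o(1)$. Since $\varphi'\ge0$, for each $\varepsilon>0$ there is a $C$ such that
$$\varphi'(y)\ge\log(1/y)+c-\varepsilon-C\log(1+y)\qquad\text{for all }y>0.\tag{5}$$

Fix a regular $Q$ with $Q=Q^{(m)}$ and $J=J(Q)<\infty$. Let $Q_\nu$ be its shift with change point $\nu$. Let $w$ be the density of $(X_{-m},\dots,X_{m-1})$ under $Q$ with respect to $\bar f^{\otimes2m}$. Then $E_\infty w\log w\le J+mI<\infty$. Put
$$w_n=w(X_{n-2m},\dots,X_{n-1}),\qquad \hat Y_n=\sum_{k=2m+1}^nw_k\Lambda_{k,n-1},\qquad \hat R_n=\hat Y_nL_n .$$

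**Proposition B.1.** *Let $\tau$ be a bounded stopping time with $T=E_\infty\tau$. Suppose that*
$$E_{Q_\nu}(\tau-\nu+1)^+\le d\;Q_\nu(\tau\ge\nu)\qquad\text{for all }\nu>m.\tag{6}$$
*Then, as $T\to\infty$, uniformly in $\tau$, $d$ and $\lambda\in[\sqrt T,T^2]$,*
$$E_\infty\varphi(\hat R_\tau/\lambda)\ge\frac T\lambda\,[\log\lambda+1+c-J-Id-o(1)].\tag{7}$$
*In particular, taking $\lambda=T$ gives $Id\ge\log T+c-J-o(1)$.*

*Proof.* Unmarked expectations are under $P_\infty$, on the two-sided sequence.

*Step 1: summing over change points.* For $n\ge\nu+m$, the density of $Q_\nu$ on $\mathscr F_{n-1}$ is $w_{\nu+m}\Lambda_{\nu+m,n-1}$. The left side of (6) is at least
$$m\,Q_\nu(\tau\ge\nu+m)+\sum_{n\ge\nu+m}Q_\nu(\tau\ge n).$$
Also $Q_\nu(\tau\ge\nu)\le P_\infty(\tau\ge\nu-m)$. Summing over $\nu>m$ gives
$$mT'+E\sum_{n\le\tau}\hat Y_n\le dT,\qquad\text{where } T'=E\sum_{2m<n\le\tau}w_n .\tag{8}$$
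As in Lemma A.1, $E\sum_{2m<n\le\tau+2m}w_n=T$. Splitting the last $2m$ terms at the level $\sqrt T$ gives
$$0\le T-T'\le2m\sqrt T+T\,E[w;\,w>\sqrt T]=o(T/\log T).\tag{9}$$

*Step 2: an entropy bound.* Let $\psi(y)=y\log y$ and $R_n^{(j)}=\sum_{k=n-j}^{n-1}w_k\Lambda_{k,n-1}$. Define
$$e_j=E[\psi(R_n^{(j)}+w_n)-\psi(R_n^{(j)})],\qquad y_j=E\psi(R_n^{(j-1)}+w_n),\qquad y_0=0 .$$
We claim that $e_j\le J+mI$ for all $j$.

Each of the $N$ summands of $R_n^{(N-1)}+w_n$ is the density of a shift of $Q$. Consider the summand with index $k=n-j$, and move its change point to zero. In these coordinates the whole sum is at most $We^{S_{m+j}}$. Therefore
$$y_N\le\sum_{j=0}^{N-1}E_Q[\log W+S_{m+j}]=N(J+mI)+\tfrac12N(N-1)I .$$
Since $R_{n+1}^{(j)}=(R_n^{(j-1)}+w_n)L_n$, we have $E\psi(R_n^{(j)})=y_j+jI$. Thus $e_j=y_{j+1}-y_j-jI$, and so $\sum_{j<N}e_j\le N(J+mI)$. By convexity of $\psi$, the sequence $e_j$ is nondecreasing. The claim follows.

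*Step 3: a submartingale.* Let $\Phi(y)=\lambda\varphi(y/\lambda)$. By (4) and optional stopping,
$$E\Phi(\hat R_\tau)\ge E\sum_{n\le\tau}[\Phi(\hat Y_n)-\Phi(\hat R_{n-1})]-I\,E\sum_{n\le\tau}\hat Y_n .\tag{10}$$
Fix $K$ and put $\chi(y)=\log y+C\log(1+y/K)$. For $\lambda\ge K$ and $n>2m$, inequality (5) gives
$$\Phi(\hat Y_n)-\Phi(\hat R_{n-1})\ge w_n(\log\lambda+c-\varepsilon)-\int_0^{w_n}\chi(\hat R_{n-1}+u)\,du .$$
The function $\chi$ is increasing, and $\chi(y+y')\le\chi(y)+(1+C)\sqrt{y'/y}$. For $\ell\ge2m$, the integral is therefore at most
$$\int_0^{w_n}\chi(R_n^{(\ell)}+u)\,du+2(1+C)\sum_{j>\ell}\sqrt{w_nw_{n-j}\Lambda_{n-j,n-1}} .\tag{11}$$

The $j$th square root depends on $j+2m$ observations. By independence and Cauchy–Schwarz, its mean is at most $q^{j-2m}$. Choose $\ell$ so that the second part of (11) has mean at most $\varepsilon$.

The first part of (11) is at least $-1$ and depends on finitely many observations. Its mean tends to $e_\ell-1$ as $K\to\infty$. Choose $K$ so that this mean is at most $J+mI-1+\varepsilon$.

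Apply Lemma A.1 term by term, after adding one to the first part. The expected sum of (11) over $2m<n\le\tau$ is then at most $T(J+mI-1+2\varepsilon)+O(1)$. Combining this with (8) and (10),
$$E\Phi(\hat R_\tau)\ge T'(\log\lambda+c-\varepsilon+mI)-T(J+mI-1+2\varepsilon+Id)-O(1).$$
Now (9) and $\log\lambda\le2\log T$ give (7), since $\varepsilon$ is arbitrary. ∎

### C. Performance of the Weighted SR Rule

#### 1) False alarm analysis

Put $b_n=E^F_\infty L_n\le1$. For each weight $a$ and each $\varepsilon>0$, there is a $C$ such that, for all $F$ and all $k>m$,
$$E^F_\infty a_k\le1+\varepsilon+C\Big(1-\prod_{i=k-m}^{k-1}b_i\Big).\tag{12}$$
To see this, take the closure of $\mathcal P^F$ among laws on $[-\infty,\infty]$, which is compact. The mean of $a$ is continuous in the $m$ laws involved. So is the product, because $f\prec\bar f$ makes $L_n$ uniformly integrable. By (A2), the product equals one only when all these laws are $\bar f$. It is therefore bounded away from one on the compact set where the mean of $a$ is at least $1+\varepsilon$.

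**Proposition C.1.** *Let $\tau$ be a rule (3), or the minimum of a fixed number of such rules. Let the smallest threshold $A_{\min}$ tend to infinity. The following hold uniformly in $F$.*

1. $\sup_nP^F_\infty(\tau=n\mid\tau\ge n)=O(A_{\min}^{-1/2})$.
2. *Suppose $T=E^F_\infty\tau<\infty$. For each $\varepsilon>0$ and all large $A_{\min}$, every component rule satisfies*
$$P^F_\infty(R_\tau\ge A)\le(\zeta+\varepsilon)(T+C_\varepsilon)/A .$$

*The same is true for deterministic weights $a_k\in(0,r]$ that satisfy (12).*

*Proof.* Let $V_n$ be the sum of $\sqrt{R_n}$ over the component rules. Then $E[V_n\mid\mathscr F_{n-1}]\le qV_{n-1}+C'$ for a constant $C'$. Choose $C_0$ with $qC_0+C'\le C_0-1$.

Suppose $E[V_{n-1}\mid\tau\ge n]\le C_0$. Markov's inequality bounds the probability in part 1 by $C_0A_{\min}^{-1/2}$. For large $A_{\min}$,
$$E[V_n\mid\tau\ge n+1]\le\frac{C_0-1}{1-C_0A_{\min}^{-1/2}}\le C_0 .$$
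Induction proves part 1. It also gives $E\sum_{n\le\tau}\sqrt{R_{n-1}}\le C_0T$.

For part 2, fix $\ell\ge1$ and separate the older candidate change points:
$$O_n=\sum_{k\le n-\ell}a_k\Lambda_{k,n}=(O_{n-1}+u_n)L_n,\qquad u_n=a_{n-\ell}\Lambda_{n-\ell,n-1}\mathbf 1\{n>\ell\}.$$
We have $Eu_{k+\ell}=Ea_k\prod_{i=k}^{k+\ell-1}b_i$. Consider a block of $\ell$ consecutive indices $k>m$ ending at $k_1$, and put $\beta_k=\prod_{i=k}^{k_1}b_i$. By (12),
$$Eu_{k+\ell}\le1+\varepsilon+C(\beta_k-\beta_{k-m}).$$
The last term telescopes over the block to at most $Cm$. Taking $\ell\ge Cm/\varepsilon$ and using Lemma A.1,
$$E\sum_{n\le\tau}u_n\le(1+2\varepsilon)T+O(1).\tag{13}$$

Next define
$$h(y)=P_\infty\Big(\sup_{n\ge0}y\Lambda_{1,n}\ge1\Big),\qquad \tilde h(y)=\frac1\varepsilon\int_\varepsilon^{2\varepsilon}h(ye^u)\,du .$$
The function $h$ is nondecreasing and satisfies $h(y)\le y$ and $E^F_\infty h(yL_n)\le h(y)$. By (1), $h(y)\sim\zeta y$ as $y\to0$. Hence $E^F_\infty\tilde h(yL_n)\le\tilde h(y)$, and $\tilde h(y)=1$ for $y\ge e^{-\varepsilon}$. Almost everywhere,
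$$\tilde h'(y)=\frac{h(ye^{2\varepsilon})-h(ye^\varepsilon)}{\varepsilon y}\le\zeta e^{2\varepsilon}+C''\min(1,\sqrt y).$$
Since $O_{n-1}+u_n\le R_{n-1}$, optional stopping gives
$$P(O_\tau\ge e^{-\varepsilon}A)\le E\tilde h(O_\tau/A)\le\frac1A\,E\sum_{n\le\tau}u_n\Big[\zeta e^{2\varepsilon}+C''\min\big(1,\sqrt{R_{n-1}/A}\big)\Big].$$

The first part of the sum is controlled by (13). For the second, use
$$u_n\min\big(1,\sqrt{R_{n-1}/A}\big)\le u_n\mathbf 1\{u_n>A^{1/4}\}+A^{-1/4}\sqrt{R_{n-1}} .$$
Each $u_n$ is stochastically smaller than $r\Lambda_{1,\ell}$ under $P_\infty$. The expected sum of the right side is therefore $o(1)(T+O(1))$.

Finally, $R_n-O_n$ is at most $r\sum_{n-\ell<k\le n}\Lambda_{k,n}$. This is stochastically smaller than a fixed integrable variable. By Lemma A.1,
$$P\big(R_\tau-O_\tau\ge(1-e^{-\varepsilon})A\big)\le(T+\ell)\,o(1/A).$$
Adding the two probabilities and renaming $\varepsilon$ proves part 2. ∎

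For a single rule, part 2 gives
$$\inf_FE^F_\infty\tau\ge(1-o(1))A/\zeta.\tag{14}$$

#### 2) Detection delay analysis

Let $\mathcal S$ be the set of scenarios formed from the closures of the two classes among laws on $[-\infty,\infty]$. It is compact in the product topology. On two-sided paths, put $a_k=a(X_{k-m},\dots,X_{k-1})$ for all $k$. With the convention $0\cdot\infty=0$, define
$$Y_n(a)=\sum_{k=-n}^na_k\Lambda_{k,n-1},\qquad \Pi_{n,K}(a,s)=E_s\min(\log Y_n(a),K)-nI .$$

Since $Y_n(a)\ge\min a$, the function $\Pi_{n,K}(a,\cdot)$ is bounded and lower semicontinuous. Also $Y_{n+1}\ge Y_nL_n$ and $E_sZ_n\ge I$. Hence $\Pi_{n,\infty}$ increases with $n$ to a limit $\Pi(a,s)$, which is lower semicontinuous in $s$ and concave in $a$. We extend these functions to mixtures by averaging. For a mixed scenario,
$$\Pi(a,Q)=E_Q\log\sum_ka_ke^{-S_k}+\Delta(Q).\tag{15}$$

If $\Pi(a,\cdot)>v$ on a compact set, then some $\Pi_{n,K}(a,\cdot)>v$ on that set. This follows by taking increasing open covers, first in $n$ and then in $K$.

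A triple $(F,G,\nu)$ determines a scenario by moving $\nu$ to zero and repeating $f_1$ before the first observation.

**Proposition C.2.** *Fix $a,n,K$, and let $\tau$ be as in Proposition C.1. Uniformly over triples whose scenario satisfies $\Pi_{n,K}(a,s)>v$,*
$$I\,E_\nu^{F,G}[\tau-\nu+1\mid\tau\ge\nu]\le\log A+\kappa-v+C/r+o(1),$$
*where $C$ depends only on $a,n,K$.*

*Proof.* Using the actual weights of the rule, let
$$\tilde Y=\sum_{k=\max(1,\nu-n)}^{\nu+n}a_k\Lambda_{k,\nu+n-1},\qquad \xi=\min(\log\tilde Y,K).$$
The variable $\xi$ is bounded. For $j\ge\nu+n$ we have $R_j\ge\tilde Y\Lambda_{\nu+n,j}$. The increments from time $\nu+n$ on are independent of the past and stochastically larger than under $\bar g$. By (1), the left side of the claim is at most
$$nI+\log A+\kappa-E[\xi\mid\tau\ge\nu]+o(1).$$
Now $\xi$ is independent of $\{\tau\ge\nu-n-m\}$. By Proposition C.1(1), the conditioning changes its mean by $o(1)$.

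It remains to compare $\tilde Y$ with the shift of $Y_n(a)$. If $\nu>n$, then $\tilde Y$ is at least as large. Otherwise, the terms of the shifted $Y_n(a)$ with $k\le1$ sum to $\Lambda_{1,\nu+n-1}$ times a variable of mean at most $(n+1)\max a$. This variable exceeds $a_1=r$ with probability $O(1/r)$. Hence $E\xi\ge nI+v-C/r$. ∎

### D. Proof of Theorem III.2

**Lemma D.1.** *Let $\mathcal S'\subset\mathcal S$ be compact, and suppose $V=\sup_a\min_{s\in\mathcal S'}\Pi(a,s)$ is finite. Then there is a mixed scenario $Q^*$, with mixing measure on $\mathcal S'$, such that $J(Q^*)\le V$. Moreover, for every measurable $a\ge0$ of finite order and every $\varepsilon>0$,*
$$E_{Q^*}\log\sum_k(a_k+\varepsilon)e^{-S_k}+\Delta(Q^*)\le V+\log(E_\infty a+\varepsilon).\tag{16}$$

*Proof.* Let $v>V$. Suppose that each probability measure $\pi$ on $\mathcal S'$ admits a weight with $\Pi(a,\pi)>v$. By compactness, there are finitely many triples $(a^i,n_i,K_i)$ with $\max_i\Pi_{n_i,K_i}(a^i,\pi)>v$ for all $\pi$. The separating hyperplane theorem gives a probability vector $(t_i)$ with
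$$\sum_it_i\Pi_{n_i,K_i}(a^i,s)\ge v\qquad\text{for all }s\in\mathcal S'.$$
By concavity, $\Pi(\sum_it_ia^i,s)\ge v$ on $\mathcal S'$, a contradiction.

The compact sets $\{\pi:\sup_a\Pi(a,\pi)\le v\}$, for $v>V$, are thus nonempty. Let $Q^*$ be the mixture given by a point of their intersection.

Keep only the term $k=n$ in $Y_n(a)$. Then $E_{Q^*}\log a(X_{-n},\dots,X_{n-1})\le V+nI$ for every weight of order $2n$. By the Donsker–Varadhan formula, the marginal of $Q^*$ on $[-n,n)$ has divergence at most $V+nI$ from $\bar f^{\otimes2n}$. This divergence equals its divergence from the marginal of $P_0$, plus $E_{Q^*}S_n$. Letting $n\to\infty$ gives
$$D(Q^*\|P_0)+\Delta(Q^*)\le V.$$
In particular $Q^*\ll P_0$, so almost every component puts no mass at $\pm\infty$. Since the classes are closed, $Q^*$ is a mixed scenario.

A measurable function that is bounded above and away from zero is an almost everywhere limit of continuous functions with the same bounds. By dominated convergence, the inequality $\Pi_{n,\infty}(a,Q^*)\le V+\log E_\infty a$ extends to such functions. Monotone convergence and (15) give (16).

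Finally, let $\rho=dQ^*/dP_0$, and apply (16) with $a=\rho^{(m)}\Lambda_{0,m-1}$, of order $2m$. Then $E_\infty a=1$ and $\sum_ka_ke^{-S_k}=\sum_k\rho_k^{(m)}e^{-S_k}$. Martingale convergence and Fatou's lemma yield
$$E_{Q^*}\log(W+\varepsilon U)+\Delta(Q^*)\le V+\log(1+\varepsilon).$$
Since $J(Q^*)=E_{Q^*}\log W+\Delta(Q^*)$, we obtain $J(Q^*)\le V$. ∎

*Proof of the theorem.* Let $V$ be the value for $\mathcal S'=\mathcal S$.

For the lower bound, Lemma A.2 provides a mixed scenario $Q=Q^{(m)}$ with $J(Q)\le\Gamma+\varepsilon$. A feasible rule can be truncated at a large constant without increasing its delay, while keeping $T\ge1/\alpha-1$. Each $Q_\nu$ is a mixture of admissible laws, so (6) holds with $d=\sup_{F,G}\mathrm{CADD}^{F,G}(\tau)$. Since $\varepsilon$ is arbitrary, Proposition B.1 gives
$$I\,d_P\ge|\log\alpha|+c-\Gamma-o(1).$$

For the upper bound, let $v<V$ and choose $a,n,K$ with $\Pi_{n,K}(a,\cdot)>v$ on $\mathcal S$. Take $r$ large and $A=e^\varepsilon\zeta/\alpha$. By (14), the rule is feasible for small $\alpha$. Proposition C.2 gives
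$$I\,d_P\le|\log\alpha|+c-v+2\varepsilon+o(1).$$

The two bounds imply $V\le\Gamma\le\Gamma_0<\infty$. Lemma D.1 gives $\Gamma\le J(Q^*)\le V$. Hence $V=\Gamma=J(Q^*)$. Letting $v\uparrow\Gamma$ and $\varepsilon\downarrow0$ slowly with $\alpha$ completes the proof. ∎

Singleton classes give the first expansion in Theorem II.1.

### E. Proofs of Theorems III.3 and III.4

*Lorden's constant.* The increments of a running maximum telescope. Thus, $P_0$-almost surely,
$$\sum_k\Big(e^{-S_k}-\max_{j<k}e^{-S_j}\Big)^+=\max(M^-,M^+).\tag{17}$$
Take $\rho=(1-M^-)^+/\eta$, which corresponds to Ritov's prior. Then $W=\max(M^-,M^+)/\eta$, and this equals $M^+/\eta$ wherever $\rho>0$. Hence $J(\rho P_0)=\Gamma_L$. The densities $\rho^{(m)}$ depend only on the past, so (6) holds with $d=\mathrm{WADD}(\tau)$. Lemma A.2 and Proposition B.1 give the lower bound on $d_L$ in Theorem II.1.

For the upper bound, use the weights
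$$a_k^{(m)}=\frac1{\eta_m}\Big[\frac1m+\Big(1-\max_{1\le j\le m}\prod_{i=k-j}^{k-1}\min(L_i,m)\Big)^+\Big],$$
whose normalizing constants satisfy $\eta_m\to\eta$. The CUSUM statistic $C_n=\max_{1\le k\le n}\Lambda_{k,n}$ obeys
$$C_n=\big(C_{n-1}+(1-C_{n-1})^+\big)L_n,\qquad C_0=0.\tag{18}$$
So $C_n\le\eta_mR_n$, and CUSUM with threshold $\eta_mA$ satisfies (14). Use the renewal step of Proposition C.2, with $\tilde Y$ replaced by $\max_{\nu\le k\le\nu+n}\Lambda_{k,\nu+n-1}$. It bounds $I\cdot\mathrm{WADD}$ by $\log(\eta_mA)+\kappa-E_0\log M^++o(1)$. Letting $m\to\infty$ completes the expansion.

*Proof of Theorem III.3(1).* Let $Q^*$ be the minimizer from Appendix D. Apply (16) with $a^{(m)}$, use (17), and let $m\to\infty$ and $\varepsilon\to0$. This gives
$$\Gamma\ge E_{Q^*}\log\max(M^-,M^+)+\Delta(Q^*)-\log\eta .\tag{19}$$
By stochastic order,
$$E_{Q^*}\log M^++\Delta(Q^*)=\lim_n\Big(E_{Q^*}\log\max_{0\le k\le n}\Lambda_{k,n-1}-nI\Big)\ge E_0\log M^+ .$$
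It therefore suffices to prove $Q^*(M^->M^+)>0$.

Choose $\delta>0$ with $p=P_\infty(Z_1>\delta)>0$. Consider the averages over $j\le n$ of $\mathbf 1\{Z_{-j}>\delta\}$ and of $|Z_{-j}|\mathbf 1\{|Z_{-j}|>K\}$, for $K\in\mathbb N$. Because $Q^*\ll P_0$, under almost every component $s$ these averages converge almost surely to their $\bar f$-means. Fix such an $s$.

We have $P_s(Z_{-j}>\delta)\le p$, and the averages of these probabilities tend to $p$. They are therefore positive outside a set $E$ of density zero. Let $z_j$ be the essential supremum of $Z_{-j}$ under $s$. Then $z_j>\delta$ for $j\notin E$, while almost surely
$$\sum_{j\in E,\,j\le n}z_j\ge\sum_{j\in E,\,j\le n}Z_{-j}=o(n).$$
Hence $\sum_{j\le n}z_j\to\infty$, and $M^-$ has unbounded support under $s$. Since $M^+$ is finite and independent of $M^-$, we get $P_s(M^->M^+)>0$. ∎

*Proof of Theorem III.3(2).* Let $Q'$ be $P_0$ with the law of $X_{-1}$ replaced by $f$. Since $U$ is strictly increasing in $X_{-1}$, the number $\delta=\Gamma_0-E_{Q'}\log U$ is positive. For $Q^t=(1-t)P_0+tQ'$, Lemma A.2 gives
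$$J(Q^t)\le\Gamma_0-t\delta+D\big((1-t)\bar f+tf\,\|\,\bar f\big).$$
Put $u=df/d\bar f-1$. The last term divided by $t$ is the $\bar f$-mean of $[\psi(1+tu)-tu]/t$. This integrand decreases to zero as $t\downarrow0$ and is integrable at $t=1$. So the last term is $o(t)$, and $\Gamma<\Gamma_0$. ∎

*Proof of Theorem III.4.* In both parts, the pair of LFLs gives the lower bound $d_0$. Fix $v<\Gamma_0$. By stochastic order, $\Pi(1,s)\ge\Gamma_0$ whenever all pre-change laws of $s$ equal $\bar f$.

For part 1, compactness and lower semicontinuity give $n,K,\delta$ such that $\Pi_{n,K}(1,s)>v$ whenever $\prod_{i=-n}^{-1}b_i\ge1-\delta$. Given $F$, use the deterministic weights
$$a_k=\begin{cases}1,& k>n\text{ and }\prod_{i=k-n}^{k-1}b_i\ge1-\delta,\\ e^{\Gamma_0},&\text{otherwise.}\end{cases}$$
They are at least one, and they satisfy (12) with constants independent of $F$. So (14) holds under the given $F$. If $a_\nu=1$, the proof of Proposition C.2 bounds $I$ times the delay at $\nu$ by $\log A+\kappa-v+o(1)$. Otherwise $R_j\ge e^{\Gamma_0}\Lambda_{\nu,j}$, and (1) gives the same bound.

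For part 2, let $\mathcal S'$ consist of the scenarios with a constant pre-change law, and let $V'$ be its value. If $V'$ is finite, Lemma D.1 gives a mixture $Q^*\ll P_0$ on $\mathcal S'$. By the law of large numbers, its constant pre-change law is almost surely $\bar f$. Hence $V'\ge\Pi(1,Q^*)\ge\Gamma_0$.

In either case, some $\Pi_{n,K}(a,\cdot)$ exceeds $v$ on $\mathcal S'$, and therefore on an open neighborhood of $\mathcal S'$. By compactness, this neighborhood contains all scenarios of the restricted problem once $\delta_\alpha$ is small. Proposition C.2 and (14) finish the proof. ∎

### F. The Gaussian Example

Here $I=\mu^2/2$ and $q=e^{-I/4}$. Let $t=\lceil1/I\rceil$, so that $1\le tI\le2$. All constants below are absolute.

*The total gap.* The maximal inequality gives $P_0(M^+>y)\le1/y$, so $E_0\sqrt{M^+}\le2$. The same holds in the negative time direction. Splitting $U$ into blocks of length $t$ gives $E_0\sqrt{U/t}\le4/(1-q^t)$. Hence $\Gamma_0\le\log t+C$.

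By (18) and Doob's $L^2$ inequality, $t\eta\le E_\infty C_t\le2e^{tI}$. Hence $\Gamma_L\ge\log t-C$, and $\Gamma_0-\Gamma_L$ is bounded.

*The gap $\Gamma_0-\Gamma$.* Let $Q$ give mean $-\varepsilon\mu$ to the last $t$ pre-change observations. Then $D(Q\|P_0)\le2\varepsilon^2$. This shift increases no term of $U$, and it multiplies $U'=\sum_{k\le-t}e^{-S_k}$ by at most $e^{-2\varepsilon}$.

Jensen's inequality gives $E_0\log U'\ge\log t-2tI$. Therefore $E_0[U'/U]\ge\exp E_0\log(U'/U)\ge c_3>0$. By Lemma A.2,
$$\Gamma\le\Gamma_0-c_3(1-e^{-2\varepsilon})+2\varepsilon^2 .$$
A small absolute $\varepsilon$ bounds $\Gamma_0-\Gamma$ away from zero.

*The gap $\Gamma-\Gamma_L$.* Couple a scenario with the LFL variables by writing $Z_j=\bar Z_j-\delta_j$ for $j<0$ and $Z_j=\bar Z_j+\delta_j$ for $j\ge0$, with $\delta_j\ge0$. Let $\omega$ be the mean of $\sum_{-t\le j<0}\delta_j-\sum_{j\ge0}\delta_j$ under the mixing measure of $Q^*$.

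Apply (16) with $a_k=e^{S_{k-2t}-S_k}$, for which $E_\infty a=e^{4tI}$. Keep the terms $0\le k<t$ and use Jensen's inequality. This gives
$$\Gamma+4tI\ge\log t+\omega-2tI .$$
Since $\Gamma\le\Gamma_0$, it follows that $\omega\le C$.

In each scenario, $S_k\le\bar S_k+\sum_{j\ge0}\delta_j$ for $k\ge0$. Using (19), the bound $M^-\ge e^{-S_{-t}}$, and Jensen's inequality over scenarios, we get
$$\Gamma-\Gamma_L\ge E_0\big(-S_{-t}-\omega-\log M^+\big)^+ .$$
Under $P_0$, the variable $-S_{-t}$ is $\mathcal N(-tI,2tI)$ and independent of $M^+$. Also $P_0(M^+\le2)\ge1/2$. The right side is therefore bounded away from zero. Dividing the gaps by $I$ proves the claim in Example 1. ∎

### G. Proof of Theorem IV.1

For fixed $B$, the arguments of Appendices A–D apply with $X_n$ the vector of observations in $B$ and $L_n=e^{Z^B_n}$. They use only independence and coordinatewise monotonicity. They are unchanged if the filtration also contains the other streams. Take $q<1$ to bound $E_\infty\sqrt{L_1}$ for every single stream. Part 3 follows from the proof of Theorem III.3 in the same way.

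For part 2, run one rule for each $B$, with threshold $A_B=e^\varepsilon\zeta_B/(p_B\alpha)$, and stop at the first alarm. Summing Proposition C.1(2) over $B$ shows that this rule is feasible for small $\alpha$. Proposition C.2 bounds each delay, since the statistic for $B$ uses no unaffected stream.

For part 1, truncate $\tau$ as before, and write $d_B=\mathrm{CADD}_B(\tau)$. Choose mixed scenarios $Q_B=Q_B^{(m)}$ with $J_B=J(Q_B)\le\Gamma_B+\varepsilon$, and keep the streams outside $B$ at their LFLs. Set $\lambda_B=\exp(I_Bd_B+J_B-c_B)$. By Proposition B.1, $\lambda_B\ge(1-o(1))T$. Apply (7) when $\lambda_B\le T^2$. The remaining sets have $T/\lambda_B\le1/T$. Hence
$$\sum_B\frac T{\lambda_B}\le E_\infty\sum_B\varphi_B(\hat R^B_\tau/\lambda_B)+o(1).\tag{20}$$

We claim that $E_\infty(\hat R^B_\tau\hat R^{B'}_\tau)^{1/2}=o(T)$ for $B\ne B'$. At time $n$, the square root is at most $\sum_{j,j'\ge0}\xi_n^{j,j'}$, where
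$$\xi_n^{j,j'}=\big(w^B_{n-j}\Lambda^B_{n-j,n}\;w^{B'}_{n-j'}\Lambda^{B'}_{n-j',n}\big)^{1/2}.$$
We have $E_\infty(L_1^BL_1^{B'})^{1/2}\le q$, because $B$ and $B'$ differ in some stream. By independence and Cauchy–Schwarz, $\xi_n^{j,j'}$ has mean at most $q^{\max(j,j')-2m}$. It depends only on $X_{n-p},\dots,X_n$, with $p=\max(j,j')+2m$.

For each such term and every $K\ge0$, Lemma A.1 gives
$$E_\infty\xi_\tau\le K+(T+p)\,E_\infty[\xi_1;\,\xi_1>K].$$
Thus $E_\infty\xi_\tau/T\to0$, and $K=0$ gives a bound that is summable over $j,j'$. Dominated convergence proves the claim.

By Markov's inequality, for each $\delta>0$ the probability that two of the ratios $\hat R^B_\tau/\lambda_B$ exceed $\delta$ tends to zero. Outside this event, the sum on the right of (20) is at most $1+\sum_B\varphi_B(\delta)$. Letting $\delta\to0$ gives $\sum_BT/\lambda_B\le1+o(1)$. Since $T\ge1/\alpha-1$ and $\varepsilon$ is arbitrary, part 1 follows. ∎
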